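# Efficient estimation in conditional index regression from root-n to small fixed deviations, with misspecification and outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In conditional single-index regression, the law of the response depends on the covariates through one linear combination. The known efficiency theorems describe an estimator on the scale $n^{-1/2}$. We construct an estimator that is efficient on this scale and on all larger vanishing scales. In the norm of the efficient information, its error exceeds $\varepsilon$ with probability $\exp\{-(1/2+o(1))n\varepsilon^2\}$ whenever $n\varepsilon^2\to\infty$ and $\varepsilon\to0$, however slowly.

Suppose that the sampling law is only within Hellinger distance $r\varepsilon/2$ of the model, with $r<1$, and that an adversary replaces a fraction $\varepsilon/\log(1/\varepsilon)$ of the data. The worst-case constant is then $(1-r)^2/2$, which is the exact local minimax value. The estimator uses neither $\varepsilon$ nor $r$.

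We assume an identified interior parameter in a compact set, nonsingular information, and one regressor with a conditional density. The conditional law must be Lipschitz in the index for the Hellinger distance, with a square integrable envelope. For $q\ge2$ indices the deviation results hold when $\varepsilon\ge n^{-1/q}\log^2n$.

## 1 Introduction

Let $Z=(X,Y)$ have law $P$. The response $Y$ takes values in a standard Borel space, and $X=(U,W)$ consists of a vector $U\in\mathbb R^q$ and a $q\times p$ matrix $W$. Write $X\theta=U+W\theta$. The conditional index model is
$$\mathcal L(Y\mid X)=Q_T,\qquad T=X\theta_0,\tag{1.1}$$
where $\theta_0\in\Theta\subset\mathbb R^p$ and the family $(Q_t)_{t\in\mathbb R^q}$ are unknown. Our main case is $q=1$, the single-index model with one coefficient normalized to one.

Delecroix, Härdle and Hristache (2003) proved that a kernel pseudo maximum likelihood estimator of a single index is asymptotically normal and efficient. They work on a compact set where the densities are bounded below and three times differentiable. Bouaziz and Lopez (2010) extended the method to censored responses. Ma and Zhu (2013) obtained an efficient estimator for several indices, also for smooth densities bounded away from zero. Xu, Jia, Chen and Chen (2026) computed the cost of finite smoothing under independent errors and Gaussian design.

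These efficiency statements concern the limit law of $\sqrt n(\hat\theta-\theta_0)$. They do not give the size of small error probabilities, or the effect of a slightly wrong model.

Both questions have a long history. Efficiency of tail probabilities goes back to Bahadur (1960). Moderate deviation and minimax versions were studied by Kallenberg (1983), Puhalskii and Spokoiny (1998) and Ermakov (2004). Shen (2001) gave sufficient conditions for local Bahadur optimality of sieve maximum likelihood. Gupta, Lee and Price (2023) obtained sub-Gaussian bounds for symmetric location, with a smoothed Fisher information and an estimator tuned to the confidence level. Efficiency was combined with Hellinger robustness by Beran (1977, 1978) in parametric and symmetric location models, and by Kitamura, Otsu and Evdokimov (2013) under finitely many moment conditions.

We answer both questions in model (1.1) with one estimator. Let $I$ be the efficient information, $|v|_I^2=v^\top Iv$, and $H^2(R,P)=\int(\sqrt{dR}-\sqrt{dP})^2$. Let $q=1$, let the sample come from a law $R$, and let $k$ observations be replaced arbitrarily. Under the assumptions of Section 2, for every $\gamma>0$,
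$$|\hat\theta_n-\theta_0|_I\le(1+\gamma)\Big\{\sqrt{2x/n}+2H(R,P)\Big\}+\gamma\,\frac kn\log\frac{en}k\tag{1.2}$$
with probability at least $1-e^{-x}$. Here $x$ must be large, and $x/n$, $H(R,P)$ and $k/n$ small, with thresholds depending on $P$ and $\gamma$. Section 4 shows that the constants inside the braces are optimal in the local minimax sense. To our knowledge such a result is new for (1.1), even for smooth densities and with $R=P$, $k=0$.

The difficulty lies in the resolution at which the score is estimated. A fixed resolution loses efficiency. A resolution growing with $n$ lets a small fraction of unusual observations dominate the estimated score. We therefore choose the resolution from the *observed lack of fit*. The other ingredients are familiar: stratified covariances (Mantel and Haenszel, 1959), doubly centred estimating functions (Ma and Zhu, 2013), and Le Cam's one-step correction of a discretized pilot, as in Bickel (1982).

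**Bins.** Put $b=n^{-1/q}\log n$, and round $X_i\theta$ down coordinatewise to a point $t_i=t_i(\theta)$ of $b\mathbb Z^q$. Observations with the same $t_i$ form a bin. For a function $F$ of $X$, let $[F]_i=[F]_i^\theta$ be $F(X_i)$ minus the average of $F$ over the bin of $i$.

Fix nested partitions $\mathcal A_L$ of the space of $W$ and $\mathcal B_L$ of the space of $Y$, $L\ge1$. They have at most $L$ atoms each and generate the Borel $\sigma$-fields. Fix also maps $w_L$, constant on the atoms of $\mathcal A_L$, with $|w_L(w)|\le\min(|w|,L)$ and $w_L(w)\to w$. Slowly refined dyadic partitions of growing cubes provide such maps. Let $J_{L,j}=(j+[0,1)^q)/L$ for $j\in\{-L^2,\dots,L^2-1\}^q$.

**Pilot.** The lack of fit of $\theta$ is
$$\rho_n(\theta)=\sum_{L=1}^nL^{-2q-4}\sum_{A\in\mathcal A_L}\sum_{B\in\mathcal B_L}\sum_j\Big|\frac1n\sum_{i=1}^n[1_A(W)]_i\,1_B(Y_i)\,1_{J_{L,j}}(t_i)\Big|.\tag{1.3}$$
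Let $\tilde\theta$ minimize $\rho_n$ over $\Theta\cap n^{-1/2}\mathbb Z^p$, with ties broken lexicographically. Set
$$\hat\rho=\rho_n(\tilde\theta)+n^{-1/2},\qquad \hat L=L(\hat\rho),\qquad L(\rho)=\lfloor\log\log\max(1/\rho,e^e)\rfloor .$$

**Score.** Let $\kappa(u)=\prod_{l\le q}(1-|u_l|)_+$. For $j\in\mathbb Z^q$ and $B\in\mathcal B_L$, put
$$N_j(B)=\frac1n\sum_i\kappa(LX_i\tilde\theta-j)1_B(Y_i),\qquad N_j=\sum_BN_j(B).\tag{1.4}$$
Let $\pi_j$ be the probability on $\mathcal B_L$ proportional to $N_j(B)+L^{-q-6}$. With $\mathbf e_l$ the $l$th unit vector, put
$$c_{jl}=\min\{1,(L^{q+1}\min(N_j,N_{j+\mathbf e_l})-1)_+\}.$$
On $B\times J_{L,j}$, the $l$th coordinate of $\hat\psi_L(y,t)$ is
$$c_{jl}\cdot\operatorname{clip}\Big\{2L\Big(\sqrt{\pi_{j+\mathbf e_l}(B)/\pi_j(B)}-1\Big)\Big\},\tag{1.5}$$
where clip is the projection on $[-\sqrt L,\sqrt L]$. Outside the cubes, $\hat\psi_L=0$.

**Estimator.** Given $\theta$, $L$ and $\psi$, write $\xi_i=([w_L]_i^\theta)^\top\psi(Y_i,t_i(\theta))$ and
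$$\Psi_n(\theta,L,\psi)=\frac1n\sum_i\xi_i,\qquad I_n(\theta,L,\psi)=\frac1n\sum_i\xi_i\xi_i^\top .$$
With $\hat I_L=I_n(\tilde\theta,L,\hat\psi_L)$, define
$$\hat\theta_n=\tilde\theta+\big(\hat I_{\hat L}+\hat L^{-1}\mathrm{Id}\big)^{-1}\Psi_n(\tilde\theta,\hat L,\hat\psi_{\hat L}).\tag{1.6}$$

Suppose that $L\le n$ and that $\psi$ is constant on each $B\times J_{L,j}$ and zero elsewhere. Expanding $w_L$ and $\psi$ in indicators gives
$$|\Psi_n(\theta,L,\psi)|\le L^{2q+5}\|\psi\|_\infty\,\rho_n(\theta),\qquad\text{and hence}\qquad|\hat\theta_n-\tilde\theta|\le\sqrt q\,\hat L^{2q+7}\hat\rho.\tag{1.7}$$
So a fine resolution is used only when the correction it produces is necessarily small.

## 2 Consistency of the pilot estimator

We make the following assumptions on the law $P$ in (1.1).

**(A1)** $\Theta$ is compact and $\theta_0$ is an interior point.

**(A2)** Given $W$, the vector $U$ has a Lebesgue density.

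**(A3)** The laws $Q_t$ have jointly measurable densities $f(\cdot,t)$ with respect to a $\sigma$-finite measure $\mu$. There are $c_0>0$ and a function $\Lambda\ge1$ with $E\{(1+|W|)^2\Lambda(X)^2\}<\infty$ such that, almost surely,
$$H(Q_t,Q_{t'})\le\Lambda(X)|t-t'|\quad\text{whenever }|t-T|,\ |t'-T|\le c_0(1+|W|).$$

**(A4)** $\theta_0$ is the only $\theta\in\Theta$ for which $Y$ and $X$ are conditionally independent given $X\theta$.

A locally Lipschitz map from an open subset of $\mathbb R^q$ to a Hilbert space is differentiable almost everywhere, by Rademacher's theorem. Hence $t\mapsto s_t=\sqrt{f(\cdot,t)}\in L^2(\mu)$ is almost surely differentiable at $T$. Its gradient $\dot s_t$ vanishes where $s_t=0$, because $s\ge0$. Define
$$\ell(\cdot,t)=2\dot s_t/s_t,\qquad m(T)=E(W\mid T),\qquad S=(W-m(T))^\top\ell(Y,T),\qquad I=E(SS^\top).$$
Then $E|S|^2<\infty$ and $E(S\mid X)=E(S\mid Y,T)=0$. This $S$ is the efficient score found by Delecroix et al. (2003) and Ma and Zhu (2013).

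**(A5)** $I$ is positive definite.

No density has to be bounded above or below. No smoothness is required in $y$, of the design density, or of $m$.

From now on,
$$\varepsilon\ge\varepsilon_n:=\max(n^{-1/2},\,n^{-1/q}\log^2n),\qquad\lambda=\log(1/\varepsilon).$$
Thus $n\varepsilon^2\ge1$, and $\varepsilon\to0$ forces $n\to\infty$ and $b/\varepsilon\to0$. For $q=1$ and large $n$, $\varepsilon_n=n^{-1/2}$. An *alteration* of a sample is any sample differing from it in at most $2n\varepsilon/\lambda$ positions. Unless another law is specified, the unaltered sample has law $P^n$. The constants $c,C>0$ do not depend on $n$, $\varepsilon$, $L$ or $\theta$.

We use two standard inequalities.

* *Bounded differences.* If changing one of $n$ independent arguments changes $F$ by at most $a/n$, then $\operatorname{Var}F\le a^2/n$ and $\Pr(|F-EF|>u)\le2e^{-2nu^2/a^2}$.
* *Bernstein.* The mean of $n$ independent centred variables, bounded by $a$ and with average variance at most $V$, exceeds $u$ with probability at most $\exp\{-nu^2/(2V+2au/3)\}$.

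All lemmas are proved in Section 6.

**Lemma 2.1.** *(i) For every function $g$, $\sum_i[F]_i\,g(t_i)=0$. If $|F|\le1$, replacing one observation changes $([F]_i)_{i\le n}$ by at most $8$ in $\ell^1$ norm.*

*(ii) Under (A2), if $E|F(X)|^2<\infty$, $n\to\infty$ and $\theta\to\theta^*$, then $[F]_1^\theta\to F(X_1)-E\{F(X_1)\mid X_1\theta^*\}$ in $L^2$.*

**Lemma 2.2.** *Replacing one observation changes $\rho_n(\theta)$ by at most $C/n$. Under (A1)–(A5), for all large $n$ and all $\theta\in\Theta$,*
$$c|\theta-\theta_0|-Cb\le E\rho_n(\theta)\le C(|\theta-\theta_0|+b+n^{-1/2}).$$

**Theorem 2.1.** *Assume (A1)–(A5). For every $M$ there are $K_1$ and $\varepsilon_0>0$ such that, for $\varepsilon_n\le\varepsilon\le\varepsilon_0$, each of the following statements holds with probability at least $1-e^{-Mn\varepsilon^2}$.*

*(i) Every alteration satisfies $|\tilde\theta-\theta_0|\le K_1\varepsilon$ and $\hat\rho\le K_1\varepsilon$.*

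*(ii) For a given $\theta\in\Theta$ with $|\theta-\theta_0|>K_1\varepsilon$, every alteration satisfies $\rho_n(\theta)\ge\varepsilon$.*

*Proof.* For small $\varepsilon$, an alteration changes $\rho_n$ by at most $\varepsilon$, uniformly in $\theta$. Let $\theta^\circ$ be a grid point nearest to $\theta_0$. By Lemma 2.2 and bounded differences, for $C_1$ large we have $\rho_n(\theta^\circ)\le C_1\varepsilon$ except with probability $\frac12e^{-Mn\varepsilon^2}$. For the same reasons, if $K_1$ is large and $|\theta-\theta_0|>K_1\varepsilon$, then
$$\Pr\{\rho_n(\theta)\le(C_1+2)\varepsilon\}\le2e^{-cn|\theta-\theta_0|^2},$$
with $c$ independent of $K_1$. This gives (ii).

The grid has mesh $n^{-1/2}$, so the sum of these bounds over its points is at most $Ce^{-cK_1^2n\varepsilon^2/2}$. Outside all these events, no such grid point can minimize the altered criterion, and $\hat\rho\le(C_1+2)\varepsilon$. Enlarging $K_1$ gives (i). ∎

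## 3 Asymptotic distribution and deviations of the estimator

Let $\psi_L$ be the nonrandom function given by (1.5) when $N_j(B)$ is replaced by $E\{\kappa(LT-j)1_B(Y)\}$. Put
$$S^\varepsilon=S\,1\{|S|\le\lambda\},\qquad\Delta_n=\frac1n\sum_{i=1}^n\{S^\varepsilon(Z_i)-E_PS^\varepsilon\}.$$
We use a fixed, everywhere defined version of $S$. The average $\Delta_n$ always refers to the unaltered sample.

Call a family of events *negligible* if, for every $M$, their probabilities are at most $e^{-Mn\varepsilon^2}$ whenever $\varepsilon_n\le\varepsilon\le\varepsilon_0(M)$. Unions of $O((n\varepsilon^2)^{p/2})$ members of a negligible family are negligible. So are events of probability at most $\lambda^C\exp(-n\varepsilon/\lambda^C)$.

**Lemma 3.1.** *Under (A2) and (A3), the following statements hold almost surely.*

*(i) For $L$ larger than a constant and $|t-T|\le c_0(1+|W|)/2$, we have $\|\psi_L(\cdot,t)\|_{L^2(Q_t)}\le C\Lambda(X)$.*

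*(ii) As $L\to\infty$, $\ \sup_{|t-T|\le1/L}\|\psi_L(\cdot,t)-\ell(\cdot,T)\|_{L^2(Q_T)}\to0$.*

**Lemma 3.2.** *Assume (A2) and (A3), and fix $K_1,\gamma>0$. Consider nonrandom $\theta$ and $L$ with $|\theta-\theta_0|\le K_1\varepsilon$ and $|L-L(\varepsilon)|\le1$. Outside an event that is negligible uniformly in $\theta$ and $L$, every alteration satisfies*
$$|\Psi_n(\theta,L,\psi_L)-\Delta_n+I(\theta-\theta_0)|\le\gamma\varepsilon,\qquad|I_n(\theta,L,\psi_L)-I|\le\gamma.\tag{3.1}$$

**Lemma 3.3.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $R$, where $H(R,P)\le K\varepsilon$. On an extension of the probability space there is a sample $Z^\circ$ such that*
$$\Pr(Z^\circ\in\mathcal E)\le P^n(\mathcal E)^{1/2}e^{5K^2n\varepsilon^2}\quad\text{for every event }\mathcal E.$$
*For $\varepsilon\le\varepsilon_0(K)$, the two samples differ in at most $n\varepsilon^{3/2}$ positions, except with probability $\exp(-n\varepsilon^{3/2})$.*

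Our main result is a linear representation whose remainder is negligible on the exponential scale.

**Theorem 3.1.** *Assume (A1)–(A5). For all $K,M,\gamma>0$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon_n\le\varepsilon\le\varepsilon_0$, and let $Z_1,\dots,Z_n$ be i.i.d. from any law $R$ with $H(R,P)\le K\varepsilon$. Let an adversary who sees the sample replace at most $n\varepsilon/\log(1/\varepsilon)$ observations before the estimator is computed. Then, with probability at least $1-e^{-Mn\varepsilon^2}$,*
$$|\hat\theta_n-\theta_0-I^{-1}\Delta_n|\le\gamma\varepsilon\qquad\text{and}\qquad|\hat I_{L(\varepsilon)}-I|\le\gamma.\tag{3.2}$$

*Proof.* We first take $R=P$ and prove (3.2) for all alterations at once. Since $M$ and $\gamma$ are arbitrary and $n\varepsilon^2\ge1$, we may lose constant factors in the probability and in $\gamma$.

*Step 1: localization.* We work on the event of Theorem 2.1(i). By Bernstein's inequality we may also assume $|\Delta_n|\le C\varepsilon$, with $C$ depending on $M$. There are $O((n\varepsilon^2)^{p/2})$ grid points within $K_1\varepsilon$ of $\theta_0$. Outside a negligible event, (3.1) therefore holds at $\theta=\tilde\theta$ for the three levels with $|L-L(\varepsilon)|\le1$.

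*Step 2: the estimated score.* At these levels, each entry of (1.4) differs from its counterpart in $\psi_L$ by at most
$$\frac{2\varepsilon}\lambda+\frac1n\sum_i\min(1,CL\varepsilon|W_i|)+\Big|\frac1n\sum_i\kappa(LT_i-j)1_B(Y_i)-E\{\kappa(LT-j)1_B(Y)\}\Big|,$$
where the sums run over the unaltered sample. By bounded differences, all the entries used in (1.5) differ by at most $\sqrt\varepsilon$ outside a negligible event.

The term $L^{-q-6}$ keeps every $\pi_j(B)$ above $L^{-q-6}/2$. So (1.5) is Lipschitz in these entries with constant $L^C$, and $\|\hat\psi_L-\psi_L\|_\infty\le L^C\sqrt\varepsilon$. By (1.7), replacing $\psi_L$ by $\hat\psi_L$ changes $\Psi_n$ at $\tilde\theta$ by at most $L^C\varepsilon^{3/2}$. It changes $I_n$ by at most $L^C\sqrt\varepsilon$.

Since $L\le1+\log\lambda$, (3.1) holds at $\tilde\theta$ with $\hat\psi_L$ and $2\gamma$ in place of $\psi_L$ and $\gamma$. This proves the second part of (3.2).

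*Step 3: the case $\hat\rho\ge\varepsilon^2$.* Here $\varepsilon^2\le\hat\rho\le K_1\varepsilon$, so $|\hat L-L(\varepsilon)|\le1$ for small $\varepsilon$. Insert the result of Step 2 in (1.6). Since $|\Delta_n|+|\tilde\theta-\theta_0|\le C\varepsilon$, we get $|\hat\theta_n-\theta_0-I^{-1}\Delta_n|\le C\gamma\varepsilon$.

*Step 4: the case $\hat\rho<\varepsilon^2$.* We now have no control of $\hat\psi_{\hat L}$. However, (1.7) gives $|\hat\theta_n-\tilde\theta|\le C\hat\rho^{3/4}=o(\varepsilon)$. At the level $L=L(\varepsilon)$ it also gives $|\Psi_n(\tilde\theta,L,\psi_L)|\le L^C\varepsilon^2=o(\varepsilon)$. By (3.1),
$$|\Delta_n-I(\tilde\theta-\theta_0)|\le\gamma\varepsilon+o(\varepsilon).$$
Thus the pilot itself has the required representation, and so does $\hat\theta_n$.

*Step 5: general $R$.* Take $Z^\circ$ from Lemma 3.3. Outside a negligible event, the adversary's sample is an alteration of $Z^\circ$, and the values of $\Delta_n$ for $Z$ and $Z^\circ$ differ by at most $2\lambda\varepsilon^{3/2}=o(\varepsilon)$. Apply the case $R=P$ with $2M+10K^2+2$ in place of $M$, and transfer its exceptional event to $Z^\circ$. ∎

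We shall use two facts about $G=I^{-1/2}S^\varepsilon$. Let $R$ and $R'$ be within Hellinger distance $O(\varepsilon)$ of $P$. For a unit vector $z$,
$$\|z^\top G\|_{L^2(R)}\le\|z^\top G\|_{L^2(P)}+C\lambda H(R,P)\le1+o(1).$$
The Cauchy–Schwarz inequality then gives
$$|E_RG-E_{R'}G|\le(2+o(1))H(R,R').\tag{3.3}$$
Bernstein's inequality on a finite net of directions gives, for $\gamma>0$, $0<u\le2\varepsilon$ and small $\varepsilon$,
$$R^n\Big(\Big|\frac1n\sum_iG(Z_i)-E_RG\Big|>u\Big)\le C_\gamma e^{-(1-\gamma)nu^2/2}.\tag{3.4}$$

**Corollary 3.1.** *Assume (A1)–(A5).*

*(i) Let $q=1$. Under $P$, even if $\sqrt n/\log n$ observations are replaced,*
$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}n^{-1/2}\sum_iS(Z_i)+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,I^{-1}).$$

*(ii) If $\varepsilon_n\le\varepsilon\to0$ and $n\varepsilon^2\to\infty$, then under $P$ the vector $(\hat\theta_n-\theta_0)/\varepsilon$ satisfies the large deviation principle with speed $n\varepsilon^2$ and rate function $|v|_I^2/2$. Moreover,*
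$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1{n\varepsilon^2}\log P^n(|\hat\theta_n-\theta_0|_I>\varepsilon)=-\frac12,\tag{3.5}$$
*and the same holds with $\liminf$.*

*(iii) For every $\gamma>0$ there are $x_0,\varepsilon_0>0$ with the following property. Let the sample have law $R^n$, let $k$ observations be replaced, and suppose that $x\ge x_0$ and*
$$\varepsilon:=\sqrt{2x/n}+2H(R,P)+(k/n)\log(en/k)+n^{-1/q}\log^2n\le\varepsilon_0,$$
*where the third term is zero if $k=0$. Then (1.2), with $\gamma n^{-1/q}\log^2n$ added on the right, holds with probability at least $1-e^{-x}$. For $q=1$ the added term can be omitted.*

*Proof.* For (i), take $\varepsilon=n^{-1/2}$ in Theorem 3.1 and note that $E|S-S^\varepsilon|^2\to0$.

For (ii), since $\varepsilon\lambda\to0$,
$$\varepsilon^{-2}\log E\exp\{\varepsilon z^\top I^{-1}(S^\varepsilon-ES^\varepsilon)\}\to z^\top I^{-1}z/2 .$$
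The Gärtner–Ellis theorem gives the principle for $I^{-1}\Delta_n/\varepsilon$. By Theorem 3.1 this vector is exponentially equivalent to $(\hat\theta_n-\theta_0)/\varepsilon$, which therefore obeys the same principle (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.2.13). As $\varepsilon$ may decrease arbitrarily slowly, a diagonal argument gives (3.5).

For (iii), we have $k\le n\varepsilon/\lambda$, $H(R,P)\le\varepsilon$ and $n\varepsilon^2\ge2x$. Apply Theorem 3.1 with $K=M=1$. Combine it with (3.3), and with (3.4) for
$$u^2=\frac{2\{x+\log(2C_\gamma)\}}{(1-\gamma)n}.$$
The failure probability is at most $e^{-2x}+e^{-x}/2\le e^{-x}$. Taking $x_0$ large and starting from a smaller $\gamma$ gives the bound. For $q=1$ and $x\ge3$ we have $n^{-1}\log^2n\le\sqrt{2x/n}$, so the added term is absorbed. ∎

The constant in (3.5) is that of Bahadur's parametric bound, with the efficient information in place of the Fisher information. By the second part of (3.2), the ellipsoid
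$$\{\theta:(\theta-\hat\theta_n)^\top\hat I_{L(\varepsilon)}(\theta-\hat\theta_n)\le\varepsilon^2\}$$
misses $\theta_0$ with probability $\exp\{-(1/2+o(1))n\varepsilon^2\}$ in the regime of (ii).

## 4 Efficiency of the estimator

We compare estimators over full Hellinger neighbourhoods. Let $\mathcal P$ consist of all pairs $(\theta,P')$ such that $\theta\in\Theta$ and, under $P'$, $Y$ and $X$ are conditionally independent given $X\theta$. Only the centre $P$ has to satisfy (A1)–(A5). The other members of $\mathcal P$ may have arbitrary designs and arbitrary measurable conditional laws.

We first show that the parameter itself has a uniform linear expansion on $\mathcal P$.

**Theorem 4.1.** *Assume (A1)–(A5) and fix $K>0$.*

*(i) As $\varepsilon\to0$, uniformly over $(\theta,P')\in\mathcal P$ with $H(P',P)\le K\varepsilon$,*
$$\theta-\theta_0=I^{-1}(E_{P'}S^\varepsilon-E_PS^\varepsilon)+o(\varepsilon).$$

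*(ii) Let $q=1$. Under any sequence $(\theta_n,P_n')\in\mathcal P$ with $H(P_n',P)\le K/\sqrt n$, the vector $\sqrt n(\hat\theta_n-\theta_n)$ converges in law to $N(0,I^{-1})$.*

*Proof.* Fix $\gamma>0$, a small $\varepsilon$ and a pair $(\theta,P')$. Sample from $P'$ and let $n\to\infty$.

Write $P'(Y\in B\mid X)=g_B(X\theta)$. By Lemma 2.1(i), the expectation of an inner average in (1.3) is at most $E_{P'}|g_B(X_1\theta)-g(t_1)|$ in absolute value, for any bounded $g$. Choosing $g$ uniformly continuous and close to $g_B$ in $L^1$ shows that this expectation tends to zero. The variance is $O(1/n)$ and the weights in (1.3) are summable. Hence $\rho_n(\theta)\to0$ in probability.

Now use Lemma 3.3 to transfer Theorem 2.1(ii) and Lemma 3.2 to $P'$, with $M=10K^2+2$. The exceptional probabilities tend to zero as $n\to\infty$, for every $\varepsilon$ below a threshold that does not depend on $(\theta,P')$. The first result forces $|\theta-\theta_0|\le K_1\varepsilon$. In the second, $\Psi_n\to0$ by (1.7), and $\Delta_n\to E_{P'}S^\varepsilon-E_PS^\varepsilon$. Therefore
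$$|E_{P'}S^\varepsilon-E_PS^\varepsilon-I(\theta-\theta_0)|\le\gamma\varepsilon+2\lambda\varepsilon^{3/2},$$
which proves (i).

For (ii), take $\varepsilon=n^{-1/2}$. By (i) and Theorem 3.1,
$$\sqrt n(\hat\theta_n-\theta_n)=I^{-1}n^{-1/2}\sum_i\{S^\varepsilon(Z_i)-E_{P_n'}S^\varepsilon\}+o_P(1).$$
The summands are $O(\log n)$. Their covariance differs by $O(\lambda^2\varepsilon)$ from its value under $P$, so it tends to $I$. Lindeberg's theorem applies. ∎

Fix $K\ge1$ and $0\le r<1$. The risk of an estimator $\vartheta$ is
$$\mathcal R_{n,\varepsilon}(\vartheta)=\sup\big\{R^n(|\vartheta-\theta|_I>\varepsilon):\ (\theta,P')\in\mathcal P,\ H(P',P)\le K\varepsilon,\ H(R,P')\le r\varepsilon/2\big\}.$$

**Theorem 4.2.** *Assume (A1)–(A5). If $\varepsilon_n\le\varepsilon\to0$ and $n\varepsilon^2\to\infty$, then*
$$\lim\frac{\log\mathcal R_{n,\varepsilon}(\hat\theta_n)}{n\varepsilon^2}=\lim\frac{\log\inf_\vartheta\mathcal R_{n,\varepsilon}(\vartheta)}{n\varepsilon^2}=-\frac{(1-r)^2}2 .$$
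*The infimum includes estimators that know $P$, $\varepsilon$, $K$ and $r$. The first limit is unchanged if the risk is also maximized over adversaries replacing at most $n\varepsilon/\log(1/\varepsilon)$ observations.*

*Proof. Upper bound.* Fix $\gamma>0$. By Theorems 3.1 and 4.1(i) and by (3.3), outside a negligible event,
$$|\hat\theta_n-\theta|_I\le\Big|\frac1n\sum_iG(Z_i)-E_RG\Big|+(r+\gamma)\varepsilon ,$$
uniformly over the laws and adversaries considered. Apply (3.4) with $u=(1-r-\gamma)\varepsilon$ and let $\gamma\downarrow0$.

*Lower bound.* We use the two-point reduction of Huber (1968) and the tilting argument of Chernoff (1952). Fix $z$ with $|z|_I=1$ and a small $\gamma>0$. Approximating $m$, choose a smooth, compactly supported, matrix-valued function $\eta$ such that
$$\iota:=E\{\ell^\top(W-\eta(T))z\}^2=1+E\{\ell^\top(m-\eta)(T)z\}^2\le(1+\gamma)^2 .$$
Let $P_u$ have the same design as $P$, the parameter $\theta_0+uz$, and the conditional laws $t\mapsto Q_{t-u\eta(t)z}$. By (A3) and dominated convergence, this path is differentiable in quadratic mean at $0$, with score $\ell^\top(W-\eta(T))z$. In particular,
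$$H(P_u,P_{u'})=\tfrac12\sqrt\iota\,|u-u'|+o(|u|+|u'|).$$

Take $P'_\pm=P_{\pm(1+\gamma)\varepsilon}$ and $R_\pm=P_{\pm a\varepsilon}$, where $a=1+\gamma-r/(1+2\gamma)$. For small $\varepsilon$, both choices are allowed in $\mathcal R_{n,\varepsilon}$. Their parameters are more than $2\varepsilon$ apart in the norm $|\cdot|_I$. So every estimator has risk at least $\frac12\int\min(dR_+^n,dR_-^n)$.

Let $g_\pm$ be the densities of $R_\pm$, and put
$$\chi=\log(g_+/g_-),\qquad\alpha=\int\sqrt{g_+g_-}=1-\iota a^2\varepsilon^2/2+o(\varepsilon^2).$$
Let $E_*$ denote expectation under the density $\sqrt{g_+g_-}/\alpha$. By Jensen's inequality,
$$\int\min(dR_+^n,dR_-^n)=\alpha^nE_*e^{-|\sum_i\chi(Z_i)|/2}\ge\alpha^n\exp\Big\{-\frac n2|E_*\chi|-\frac12\sqrt{nE_*\chi^2}\Big\}.\tag{4.1}$$

Where both densities are positive, $(\sqrt{g_+}-\sqrt{g_-})^2=4\sqrt{g_+g_-}\sinh^2(\chi/4)$ and $g_+-g_-=2\sqrt{g_+g_-}\sinh(\chi/2)$. It follows that
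$$\sqrt{g_+g_-}\,\chi^2\le4(\sqrt{g_+}-\sqrt{g_-})^2,$$
$$|\sqrt{g_+g_-}\,\chi-(g_+-g_-)|\le C(\sqrt{g_+}-\sqrt{g_-})^2\min(1,|\chi|).$$
These bounds extend by continuity to points where one density vanishes. The first gives $E_*\chi^2=O(\varepsilon^2)$.

For the second, $(\sqrt{g_+}-\sqrt{g_-})/\varepsilon$ converges in $L^2$ to a function that vanishes wherever the density of $P$ does. Also $\chi\to0$ in $P$-probability. Since $\int(g_+-g_-)=0$, we obtain $E_*\chi=o(\varepsilon^2)$.

Thus (4.1) is at least $\exp\{-(\iota a^2/2+o(1))n\varepsilon^2\}$. Let $\gamma\downarrow0$. ∎

**Remark.** We do not claim that the logarithm in the last term of (1.2) is optimal. When $S$ is unbounded, however, it cannot be replaced by a constant for any estimator with influence function $I^{-1}S$.

To see this, take a unit vector $z$ for which $z^\top I^{-1}S$ is unbounded above. With probability $a/\sqrt n$, replace each observation by a draw from $P(\cdot\mid z^\top I^{-1}S>a')$. This replaces $k\sim a\sqrt n$ observations. By Le Cam's third lemma, it shifts the limit law by at least $aa'$ in direction $z$. Since $a$ and $a'$ are arbitrary, no bound $C(n^{-1/2}+k/n)$ can hold with a fixed positive probability.

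## 5 Examples

Let $q=1$ and $Y=g(T)+e$, with $e$ independent of $X$. Assumption (A3) holds if $g$ is Lipschitz, $E|W|^2<\infty$, and the density of $e$ has finite Fisher information for location. This allows links with kinks, Laplace errors, and errors such as Beta(4,4), for which the support of $Y$ moves with the index. The covariates $W$ may be discrete.

The next example shows that Corollary 3.1(ii) does not follow from asymptotic linearity. Let $U,W,e$ be independent standard normal variables, $\theta_0=0$, $\Theta=[-1,1]$ and $Y=U^2+e$. Assumptions (A1)–(A5) hold, with $S=2UWe$ and $I=4$.

Consider the ideal linear statistic $\theta_n^{\mathrm{lin}}=\theta_0+(4n)^{-1}\sum_iS(Z_i)$, to which every regular efficient estimator is equivalent on the scale $n^{-1/2}$. By the symmetry of $S$ and the normal tail bound, for $n\varepsilon\ge1$,
$$P^n(|\theta_n^{\mathrm{lin}}-\theta_0|_I>\varepsilon)\ge\tfrac12P(S>2n\varepsilon)\ge\exp\{-C(n\varepsilon)^{2/3}\}.$$
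This is $\exp\{-o(n\varepsilon^2)\}$ as soon as $n^{1/4}\varepsilon\to\infty$. For such $\varepsilon\to0$, the estimator (1.6) still has error probability $\exp\{-(1/2+o(1))n\varepsilon^2\}$.

These results establish what is attainable, and we make no claim about small samples. The pilot searches $O(n^{p/2})$ grid points, $\hat L$ grows very slowly, and the thresholds $\varepsilon_0$ are not explicit. For $q\ge2$, nothing is asserted below the scale $n^{-1/q}\log^2n$.

## 6 Appendix

**Proof of Lemma 2.1.** (i) Residuals sum to zero in each bin. Adding a point to a bin of size $\nu$ moves its mean by at most $2/(\nu+1)$, so the other residuals move by at most $2$ in total. The same holds for a deletion. The residual of the replaced point changes by at most $4$.

(ii) Let $\Pi F=F-[F]$ be the bin average. It is an orthogonal projection of the vector $(F(X_i))_i$, so exchangeability gives $E|(\Pi F)_1|^2\le E|F|^2$. We may therefore assume that $F$ is bounded and scalar. Write $F=g(X\theta^*)+F_0$, with $E(F_0\mid X\theta^*)=0$.

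Approximate $g(X\theta^*)$ in $L^2$ by $\tilde g(X\theta^*)$, with $\tilde g$ bounded and uniformly continuous. Then $\tilde g(X_1\theta^*)-\tilde g(t_1)\to0$ in $L^2$, and the vector $(\tilde g(t_i))_i$ is fixed by $\Pi$. Hence $[g(X\theta^*)]_1\to0$ in $L^2$.

Conditioning on the bin labels gives
$$E(\Pi F_0)_1^2\le\|F_0\|_\infty E|E(F_0\mid X\theta)|+\|F_0\|_\infty^2\,\frac{E(\text{number of occupied bins})}n .$$
For each $a\ge1$, the last ratio is at most $P(|X\theta|>a)+Ca^q/(nb^q)$. It therefore tends to zero.

Let $\varphi(u,w)$ be $F_0(u,w)$ times the conditional density of $U$ given $W=w$. Then
$$E|E(F_0\mid X\theta)|=\int\Big|\int\varphi(t-w\theta,w)\,P_W(dw)\Big|\,dt .$$
This vanishes at $\theta^*$. It is continuous in $\theta$, by continuity of translations in $L^1$ and dominated convergence. So $(\Pi F_0)_1\to0$ in $L^2$. ∎

**Proof of Lemma 2.2.** Let $\Phi$ be one of the inner averages in (1.3), with cube $J$, and put $v=\theta-\theta_0$. By Lemma 2.1(i), $\Phi$ has bounded differences $C/n$. Level $L$ contains at most $L^2(2L^2)^q$ such averages, so their total weight is bounded. This proves the first assertion, and shows that $E|\Phi-E\Phi|\le C/\sqrt n$.

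Lemma 2.1(i) also gives
$$E\Phi=E\big[[1_A(W)]_1\,1_J(t_1)\{Q_{T_1}(B)-Q_{t_1}(B)\}\big].\tag{6.1}$$
For small $|v|$ and $b$, the expression in braces is bounded by $C\Lambda(X_1)(|W_1||v|+b)$. This gives the upper bound. For $|v|$ bounded away from zero, that bound is trivial.

Suppose that the lower bound fails for all constants. Since $E|\Phi|\ge|E\Phi|$, there is then a sequence $(n,\theta)$ along which $n\to\infty$, $|v|/b\to\infty$, and $E\Phi/|v|\to0$ for every fixed $(L,A,B,J)$. We may assume that $\theta\to\theta^*$ and $v/|v|\to z$.

If $\theta^*\ne\theta_0$, put $T^*=X\theta^*$. This vector has a density, so Lemma 2.1(ii) yields
$$E\big[\{1_A(W)-P(W\in A\mid T^*)\}1_B(Y)1_J(T^*)\big]=0$$
for all $L,A,B,J$. The partitions are nested and generating, and the cubes generate the Borel sets. Hence $W$ and $Y$ are conditionally independent given $T^*$. Since $X$ is a function of $(T^*,W)$, this contradicts (A4).

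If $\theta^*=\theta_0$, differentiability and (A3) give
$$\{Q_{T_1}(B)-Q_{t_1}(B)\}/|v|\to-\int_B\ell(y,T_1)^\top W_1z\,Q_{T_1}(dy)\quad\text{in }L^2 .$$
By (6.1), Lemma 2.1(ii) and conditional independence,
$$0=E\big[\{1_A(W)-P(W\in A\mid T)\}1_B(Y)1_J(T)\,\ell^\top Wz\big]=E\big[1_A(W)1_B(Y)1_J(T)\,S^\top z\big].$$
These indicators generate $\sigma(X,Y)$. So $S^\top z=0$ almost surely, which contradicts (A5). ∎

**Proof of Lemma 3.1.** Let $h$ be the density of $T$. In this proof $N_j$, $\pi_j$ and $c_{jl}$ are the population quantities. Distances involving $\pi_j$ are computed on $\mathcal B_L$. Fix a coordinate $l$, put $j'=j+\mathbf e_l$, and let $\psi$ be the $l$th coordinate of $\psi_L(\cdot,t)$, for $t\in J_{L,j}$.

Let $\nu_j$ be the probability with density proportional to $\kappa(Lu-j)h(u)$. If $c_{jl}>0$, then $\pi_j$ is within $L^{-4}$ in total variation of the mixture $\int Q_u\,\nu_j(du)$. It is therefore within $\sqrt2L^{-2}$ in Hellinger distance. The same holds for $j'$. By (1.5), for every probability $Q$,
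$$\|\psi\|_{L^2(Q)}\le2L\,H(\pi_j,\pi_{j'})+\sqrt L\,H(\pi_j,Q).\tag{6.2}$$

(i) We may assume $c_{jl}>0$. Both $\nu_j$ and $\nu_{j'}$ are supported within $2\sqrt q/L$ of $t$. By (A3) and convexity of $H^2$, both $\pi_j$ and $\pi_{j'}$ are within $C\Lambda(X)/L$ of $Q_t$. Apply (6.2).

(ii) Almost surely, $\tau=T$ is a point of differentiability of $s$ and a Lebesgue point of $h$ with $h(\tau)>0$. Consider any sequence $j=j(L)$ with $|j/L-\tau|=O(1/L)$. Then $L^qN_j$ and $L^qN_{j'}$ tend to $h(\tau)$, so eventually $c_{jl}=1$.

Under $\nu_j$, the law of $Lu-j$ converges in total variation to the density $\kappa$, and likewise for $j'$. We can thus couple $u\sim\nu_j$ and $u'\sim\nu_{j'}$ so that $u'-u=\mathbf e_l/L$ with probability tending to one. Joint convexity of $H^2$ and differentiability at $\tau$ give
$$\limsup 2L\,H(\pi_j,\pi_{j'})\le\|\ell_l(\cdot,\tau)\|_{L^2(Q_\tau)},\qquad H(\pi_j,Q_\tau)=O(1/L).$$
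By (6.2), $\limsup\|\psi\|_{L^2(Q_\tau)}\le\|\ell_l(\cdot,\tau)\|_{L^2(Q_\tau)}$.

Differentiability of $s$ in $L^2$ implies differentiability of $f$ in $L^1$. Therefore
$$\sum_{B\in\mathcal B_L}\Big|L\{\pi_{j'}(B)-\pi_j(B)\}-\int_B\ell_l\,dQ_\tau\Big|\to0,\qquad\sum_{B\in\mathcal B_L}|\pi_j(B)-Q_\tau(B)|\to0 .$$
Let $B$ be the atom containing $y$. By martingale convergence, $L\{\pi_{j'}(B)/\pi_j(B)-1\}\to\ell_l(y,\tau)$ in $Q_\tau$-probability. The same is then true of $\psi$. Together with the bound on the norms, this gives convergence in $L^2(Q_\tau)$. ∎

**Proof of Lemma 3.2.** By Lemma 2.1(i), an alteration changes $\Psi_n$ and $I_n$ by at most $L^C\varepsilon/\lambda=o(\varepsilon)$. It is therefore enough to treat the unaltered sample.

All limits are taken along an arbitrary sequence of permitted $(n,\varepsilon,\theta,L)$ with $\varepsilon\to0$, which gives the uniformity. Put
$$v=\theta-\theta_0,\qquad D_i=[w_L]_i,\qquad\xi_i=D_i^\top\psi_L(Y_i,t_i),\qquad\mathbf X=(X_1,\dots,X_n).$$
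We have $|D_i|\le2L$, $|\xi_i|\le C\lambda$ and $|t_i-T_i|\le C\varepsilon(1+|W_i|)$. In particular, $EH^2(Q_{T_1},Q_{t_1})\le C\varepsilon^2$.

*Step 1: convergence of the summands.* We show that
$$E|\xi_1-S(Z_1)|^2\to0.\tag{6.3}$$
Lemma 2.1(ii) and the contraction property of bin averages give $D_1\to W_1-m(T_1)$ in $L^2$. Also $|t_1-T_1|\le1/L$ with probability tending to one. By Lemma 3.1(ii), $E(|\xi_1-S(Z_1)|^2\mid\mathbf X)\to0$ in probability.

It remains to prove uniform integrability. With $\sigma(t)=\|\psi_L(\cdot,t)\|_{L^2(Q_t)}$,
$$E(|\xi_1|^2\mid\mathbf X)^{1/2}\le|D_1|\,\sigma(t_1)+CL^{3/2}H(Q_{T_1},Q_{t_1}).$$
The last term tends to zero in $L^2$.

Put $\zeta_i=|W_i|\Lambda(X_i)$, and let $\bar\zeta_1$ be its average over the bin of observation $1$. Since $\sigma(t_i)$ is constant on that bin, Lemma 3.1(i) gives $|D_1|\sigma(t_1)\le C(\zeta_1+\bar\zeta_1)$. By Jensen's inequality and exchangeability, $E(\bar\zeta_1-a)_+^2\le E(\zeta_1-a)_+^2$ for every $a$. So the squares are uniformly integrable, and (6.3) follows.

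*Step 2: the information.* By (6.3), $EI_n\to I$. The entries of $I_n$ have bounded differences $L^C/n$. This proves the second inequality in (3.1).

*Step 3: the noise.* Let $\omega_i=\xi_i-S^\varepsilon(Z_i)$ and $V=n^{-1}\sum_iE(|\omega_i|^2\mid\mathbf X)$. Then $EV\to0$, and $V$ has bounded differences $C\lambda^2/n$. So $\{V>\delta\}$ is negligible for every $\delta>0$.

Given $\mathbf X$, the $\omega_i$ are independent. On $\{V\le\delta\}$, Bernstein's inequality gives
$$\Pr\Big(\Big|\frac1n\sum_i\{\omega_i-E(\omega_i\mid\mathbf X)\}\Big|>\gamma\varepsilon\ \Big|\ \mathbf X\Big)\le2p\exp\Big(-\frac{c\gamma^2n\varepsilon^2}{\delta+\gamma\varepsilon\lambda}\Big).$$
Since $\delta$ is arbitrary, this deviation is negligible.

The same bound applies to the centred i.i.d. variables $E(S^\varepsilon(Z_i)\mid X_i)-ES^\varepsilon$. Their variance tends to zero because $E(S\mid X)=0$. Hence, outside a negligible event,
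$$\Big|\Psi_n-\Delta_n-\frac1n\sum_iE(\xi_i\mid\mathbf X)\Big|\le2\gamma\varepsilon.\tag{6.4}$$

*Step 4: the drift.* By Lemma 2.1(i),
$$\frac1n\sum_iE(\xi_i\mid\mathbf X)=\frac1n\sum_iD_i^\top d_i,\qquad d_i=\int\psi_L(y,t_i)\{f(y,T_i)-f(y,t_i)\}\,\mu(dy).$$
We have $t_1-T_1=W_1v+O(b)$ and $b=o(\varepsilon)$. Differentiability, (A3) and dominated convergence give
$$E\|s_{t_1}-s_{T_1}-\dot s_{T_1}^\top W_1v\|_{L^2(\mu)}^2=o(\varepsilon^2).$$
Use the identity $s_T^2-s_t^2=-2s_T(s_t-s_T)-(s_t-s_T)^2$ and the Cauchy–Schwarz inequality. This yields
$$E(D_1^\top d_1)=-E\{\xi_1\,\ell(Y_1,T_1)^\top W_1\}v+o(\varepsilon)(E|\xi_1|^2)^{1/2}+O(L^{3/2}\varepsilon^2).$$
By (6.3) and $E(S\ell^\top W)=I$, the right side is $-Iv+o(\varepsilon)$.

For concentration, note that the $d_i$ are i.i.d., with $|d_i|\le C\sqrt L$ and $E|d_i|^2\le CL\varepsilon^2$. Split $d_i=d_i'+d_i''$, where $d_i'=d_i1\{|d_i|\le\sqrt\varepsilon\}$.

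The average $n^{-1}\sum_iD_i^\top d_i'$ has bounded differences $CL\sqrt\varepsilon/n$. It deviates from its mean by more than $\gamma\varepsilon$ with probability at most $2p\exp(-c\gamma^2n\varepsilon/L^2)$.

The remaining part is bounded by $2Ln^{-1}\sum_i|d_i''|$, whose mean is at most $CL^2\varepsilon^{3/2}=o(\varepsilon)$. By Bernstein's inequality, it exceeds $\gamma\varepsilon$ with probability at most $\exp(-c\gamma n\varepsilon/L^2)$.

Both events are negligible. Combining this with (6.4), and starting from a smaller $\gamma$, proves the first inequality in (3.1). ∎

**Proof of Lemma 3.3.** Write $H=H(R,P)$. Let $\beta$ be the mass of $R-R\wedge4P$, and put $R^\circ=R\wedge4P+\beta P$. Where $dR>4\,dP$ we have $dR\le4(\sqrt{dR}-\sqrt{dP})^2$, so $\beta\le4H^2$.

Let $g=d(R\wedge4P)/dP$. Since $g\le4$,
$$\operatorname{Var}_P(dR^\circ/dP)\le E_P(g-1)^2\le9E_P(\sqrt g-1)^2\le9H^2 .$$
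The Cauchy–Schwarz inequality gives $(R^\circ)^n(\mathcal E)\le P^n(\mathcal E)^{1/2}(1+9H^2)^{n/2}$.

Independently over $i$, couple $Z_i$ with $Z_i^\circ\sim R^\circ$ so that they differ with probability at most $\beta$. The number of differences exceeds $\nu=n\varepsilon^{3/2}$ with probability at most
$$(en\beta/\nu)^\nu\le(4eK^2\sqrt\varepsilon)^\nu\le e^{-\nu}$$
for small $\varepsilon$. ∎
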